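# Identification of Random Coefficients in Short Panel Multinomial Choice Models with Infinite-Dimensional Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a distribution of random coefficients can be point identified from a short panel of multinomial choices, even though utilities contain nonseparable, infinite-dimensional fixed effects that are correlated with the covariates. Three periods identify the mean and the full covariance matrix of normal coefficients. For one coefficient in an arbitrary location–scale family, we find the exact number of periods needed for generic identification when its covariate is bounded and bounded away from zero. This number is the length of the shortest Stein identity of the distribution. It equals three for normal, gamma and uniform coefficients and four for lognormal coefficients, and it is infinite for logistic coefficients. In any shorter panel, the identified set contains all nearby distributions. Identification from arbitrarily small covariate variation is possible exactly when the characteristic function is holonomic, and assuming additive fixed effects and logit errors does not change this condition.

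## 1 Introduction

This paper asks how many periods of choice data are needed to identify a distribution of random coefficients in the presence of fixed effects. We work with the model

$$
y_{ijt}=\mathbb 1\Big\{u(W_{ijt}'\beta_i+V_{ijt},A_{ij},\epsilon_{ijt})>\max_{k\ne j}u(W_{ikt}'\beta_i+V_{ikt},A_{ik},\epsilon_{ikt})\Big\}.\tag{1}
$$

Here $W_{ijt}$ collects characteristics of product $j$, $V_{ijt}$ is minus its price, and $\beta_i$ is consumer $i$'s willingness to pay for the characteristics. The function $u$ is unknown and increasing in its first argument. The fixed effects $A_{ij}$ and the errors $\epsilon_{ijt}$ have arbitrary dimension, and the fixed effects may depend on the whole covariate history.

When $\beta_i$ is constant, (1) is the model of Gao and Li (2020), who identify the coefficient from two periods. They list the exclusion of random coefficients among the limitations of their approach. The limitation matters because random coefficients are the main source of realistic substitution patterns in applied demand analysis (Berry, Levinsohn and Pakes, 1995; Train, 2009).

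The two kinds of heterogeneity are hard to separate. Each covariate history has its own unknown demand function, and the panel reveals only $T$ averages of that function. Deconvolution arguments are therefore unavailable.

Our strategy compares the *distributions* of the index across periods. Raising a price slightly in one period and lowering it in another produces, on average, a mean-preserving spread of the index. With normal coefficients, stretching the characteristics in a third period produces the same spread to second order. Demand must respond equally to the two, whatever the fixed effects, and the required stretch reveals the variance.

We obtain three results.

1. Three periods identify multivariate normal coefficients under a rank condition on observables (Theorem 1).
2. For a scalar coefficient, every Stein identity of its distribution yields a comparison of this kind, and the shortest identity gives the minimal number of periods (Theorem 2). Below that number, the joint distribution of all choices does not even identify the mean.
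3. Local covariate variation suffices exactly when the characteristic function solves a linear differential equation with polynomial coefficients. The condition remains necessary in the mixed logit model with additive fixed effects (Theorem 3).

The analysis has limitations. As in the usual mixed logit, $\beta_i$ is independent of the covariates and of the other unobservables. The necessity results concern one random coefficient; for several coefficients we prove sufficiency. Identification uses histories in which some periods have nearly equal covariates, so we expect estimation to be slow, and we do not study it.

The literature on time homogeneity in discrete choice begins with Manski (1987) and includes Shi, Shum and Song (2018), Khan, Ouyang and Tamer (2021), Pakes and Porter (2024) and Gao and Wang (2024). These papers study common coefficients. The closest work with random coefficients is Chernozhukov, Fernández-Val and Newey (2019). Building on Hoderlein and White (2012), they differentiate choice probabilities where the covariates of two periods coincide and identify weighted averages of the coefficients. Where the covariates are *zero*, they identify moments up to scale, in parallel with the cross-sectional argument of Fox, Kim, Ryan and Bajari (2012). We use a many-period version of their differencing, but we identify the distribution itself and need no covariate to vanish. For linear panels, see Arellano and Bonhomme (2012) and Botosaru and Powell (2026).

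Our characterization is in the spirit of Chamberlain (2010) and Davezies, D'Haultfœuille and Mugnier (2023), who ask which *error* distributions permit identification with bounded covariates. We ask this of the coefficient distribution, for every panel length. Our restrictions are limiting forms of functional differencing (Bonhomme, 2012). Botosaru, Loh and Muris (2026) give general methods for computing identified sets in related models. Stein identities originate with Stein (1972), and Azmoodeh, Gasbarra and Gaunt (2022) study their connection with holonomic characteristic functions. To our knowledge, their role in panel identification is new.

Section 2 presents the model and the normal case. Section 3 gives the general characterization, Section 4 treats logit errors, and Section 5 concludes. Proofs not given in the text are in the appendices.

## 2 Panel Multinomial Choice Model with Random Coefficients

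### 2.1 Model and Assumptions

We drop the subscript $i$. There are $J\ge2$ products, $T$ periods and $D$ random coefficients. A *menu* is a pair $z=(w,v)$, where $w$ is the $J\times D$ matrix of characteristics and $v\in\mathbb R^J$. Its index vector is $\delta=w\beta+v$. The covariate history $X$ takes values $x=(z_1,\dots,z_T)$. The joint distribution of $X$ and the choices is known.

**Assumption 1 (Covariate Support).** The support of $X$ is $K^T$, where $K$ is a compact convex set of menus with nonempty interior.

**Assumption 2 (Monotonicity).** The function $u$ is weakly increasing in its first argument. At every index vector, ties for the highest utility have conditional probability zero given $X$.

**Assumption 3 (Time Homogeneity).** The distribution of $(\epsilon_{1t},\dots,\epsilon_{Jt})$ given $(X,A)$ does not depend on $t$.

**Assumption 4 (Random Coefficients).** The vector $\beta$ is independent of $(X,A,\epsilon)$, and its distribution has moments of all orders.

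Assumption 3 conditions on the whole history, whereas Gao and Li condition on pairs of periods. Dependence of the errors across products and periods is unrestricted. Price sensitivity may vary across consumers and be correlated with $X$, since $A$ can rescale the index.

A *structure* consists of $u$ and the conditional distribution of $(A,\epsilon)$ given $X$. Because $A_j$ can carry labels, utilities may differ across products, and a mixture of structures with weights depending on $x$ is again a structure.

Let $\psi_x(\delta)\in\mathbb R^J$ be the vector of choice probabilities given $X=x$ when the index vector is set to $\delta$. By Assumption 3 it is the same in all periods. With $G_0$ the true distribution of $\beta$, the observed choice probabilities in period $t$ are

$$
P_t(x)=\Psi_x(z_t),\qquad \Psi_x(z):=\mathbb E_{G_0}\,\psi_x(w\beta+v).\tag{2}
$$

**Assumption 5 (Regularity).** The map $(x,\delta)\mapsto\psi_x(\delta)$ has bounded derivatives of every order on $K^T\times\mathbb R^J$.

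We maintain Assumptions 1–5 for the true model. The *identified set* $\mathcal G_0$ consists of all distributions $G$ that reproduce the data in some model satisfying these assumptions. Within a parametric family, $G_0$ is *point identified* if no other member lies in $\mathcal G_0$.

Neighborhoods of $G_0$ refer to the topology generated by the Wasserstein distances of all finite orders. Structures converge when $\psi$ and each of its derivatives converge uniformly, and the probabilities of choice sequences converge uniformly in $x$ and the $T$ index vectors. A property is *generic* if it holds on a dense countable intersection of open sets of structures. Some such qualification is needed, since the assumptions allow consumers who ignore the index.

Write $\pi_j(\delta)=e^{\delta_j}/\sum_ke^{\delta_k}$. The *standard mixed logit* is the case $\psi_x(\delta)=\pi(\delta+A)$ with a constant vector $A$.

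### 2.2 Key Identification Strategy

By (2), all periods integrate the same function $\psi_x$. Any approximate linear relation among the distributions of the index vectors therefore passes to the choice probabilities. Let $G^z$ be the distribution of $w\beta+v$ when $\beta\sim G$.

**Proposition 1 (Key Identifying Restrictions).** *Suppose that $G$ reproduces the data in a model satisfying Assumptions 1–4. Then, for every interior $x$, every $j$ and every $c\in\mathbb R^T$,*

$$
\Big|\sum_tc_tP_{jt}(x)\Big|\le\Big\|\sum_tc_tG^{z_t}\Big\|_{TV}.
$$

These restrictions also have a differential form. Suppose that $k+1$ periods of an interior history $x$ share the menu $z$. Move these menus to $z,z+\eta d,\dots,z+k\eta d$, and call the new history $x(\eta)$. The $k+1$ choice probabilities are values of the single function $\Psi_{x(\eta)}$. By Assumption 5, their $k$th difference divided by $\eta^k$ converges to the $k$th derivative of $\Psi_x$ at $z$ in direction $d$. Directional derivatives determine partial derivatives, which proves the following.

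**Proposition 2 (Identified Derivatives).** *If $k+1$ periods of an interior history $x$ have menu $z$, then the data determine all derivatives of $\Psi_x(\cdot)$ at $z$ of order at most $k$.*

### 2.3 Three-Period Identification of Normal Coefficients

For an interior menu $z=(w,v)$ and $x=(z,\dots,z)$, define

$$
g_j(z)=w'\nabla_v\Psi_{j,x}(z),\qquad H_j(z)=w'\nabla_v^2\Psi_{j,x}(z)\,w .
$$

Both are identified when $T\ge3$. The next condition says that these slopes and curvatures are not collinear.

**Assumption 6 (Rank Condition).** If a vector $a$ and a symmetric matrix $C$ satisfy $a'g_j(z)+\operatorname{tr}(CH_j(z))=0$ for all $j$ and all interior $z$, then $a=0$ and $C=0$.

**Theorem 1 (Normal Coefficients).** *Let $T\ge3$ and $G_0=\mathcal N(\mu_0,\Sigma_0)$. Under Assumption 6, $G_0$ is point identified among normal distributions, including singular ones. This remains true if competing models are exempt from Assumption 5. Assumption 6 holds in the standard mixed logit and on an open dense set of structures.*

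The set $K$ may be arbitrarily small, and $D$ may exceed $J$. Because $\Sigma_0=0$ is allowed, a third period also determines whether the constant-coefficient model holds against normal alternatives.

## 3 General Framework of Stein Identities

We now take $D=1$ and consider general distributions.

**Definition 1 (Stein Identity and Stein Length).** Take distinct *nodes* $(a_m,b_m)\in(0,\infty)\times\mathbb R$, *orders* $k_m\ge0$, and real coefficients $c_{mrs}$ that are not all zero. Define

$$
\Lambda[\varphi]=\sum_{m=1}^M\sum_{r+s\le k_m}c_{mrs}\,\partial_a^r\partial_b^s\varphi(a_m,b_m).
$$

We call $\Lambda$ a *Stein identity* for $G$ if

$$
\Lambda\big[\mathbb E_Gh(a\beta+b)\big]=\sum_{m,r,s}c_{mrs}\,\mathbb E_G\big[\beta^rh^{(r+s)}(a_m\beta+b_m)\big]=0\tag{3}
$$

for all bounded $h$ with bounded derivatives of every order. Its *length* is $\sum_m(k_m+1)$. The *Stein length* $T^*(G)$ is the smallest length of an identity, and is $\infty$ if there is none.

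By Fourier inversion and truncation, it suffices to check (3) for $h(\xi)=e^{i\omega\xi}$, and (3) then also holds for polynomials. Hence $G$ has a one-node identity exactly when its characteristic function solves a nonzero linear differential equation with polynomial coefficients. Such a $G$ is called *holonomic*. Changes of location and scale preserve the Stein length.

The lower bounds in the following examples are proved in Appendix B.

**Example 1 (Constant Coefficient).** If $\beta=\beta_0$, then $\mathbb E[(\beta-\beta_0)h'(\beta)]=0$ and $T^*=2$. Every nondegenerate distribution has $T^*\ge3$.

**Example 2 (Normal, Gamma and Beta).** Integration by parts gives $\mathbb E[q(\beta)h''(\beta)-(\beta-\mathbb E\beta)h'(\beta)]=0$, with $q$ a polynomial of degree zero, one and two, respectively. These distributions, including the uniform, have $T^*=3$.

**Example 3 (Triangular).** If the cubic $q$ vanishes at the endpoints and the mode, then $\mathbb E[(qh')''(\beta)]=0$. Thus $T^*\le4$.

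**Example 4 (Lognormal).** If $\log\beta\sim\mathcal N(\mu,\sigma^2)$, the classical size-bias relation (see Leipnik, 1991) reads

$$
\mathbb E[\beta h'(\beta)]=e^{\mu+\sigma^2/2}\,\mathbb E\big[h'(e^{\sigma^2}\beta)\big].\tag{4}
$$

It has two nodes of order one. Here $T^*=4$, and there is no one-node identity.

**Example 5 (Logistic and Gumbel).** These distributions have $T^*=\infty$.

An identity of length at most $T$ restricts the data as follows. Say that $\Lambda$ *fits at* $z=(w,v)$ if every menu $(a_mw,v+b_mw)$ is interior to $K$. Let $x(\Lambda,z)$ be the history that assigns the $m$th of these menus to $k_m+1$ periods. Period 1 and all spare periods receive the first menu. Holding $x=x(\Lambda,z)$ fixed, define

$$
R(\Lambda,z)=\Lambda\big[\Psi_{1,x}(aw,v+bw)\big].
$$

By Proposition 2, $R$ takes the same value in all models that reproduce the data. In such a model with distribution $G$ and demand $\tilde\psi$, the function in brackets is $\mathbb E_Gh(a\beta+b)$ with $h(\xi)=\tilde\psi_{1,x}(v+\xi w)$. This proves the next result.

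**Proposition 3.** *If $G\in\mathcal G_0$ and $\Lambda$ is an identity for $G$ of length at most $T$ that fits at $z$, then $R(\Lambda,z)=0$.*

Now let $\theta=(\mu,\sigma)$ range over a compact set $\Theta\subset\mathbb R\times(0,\infty)$. We consider two kinds of family $\{G_\theta\}$:

- *location–scale*: $\beta=\mu+\sigma\nu$, where $\nu$ has a known nondegenerate distribution;
- *lognormal*: $\log\beta\sim\mathcal N(\mu,\sigma^2)$.

The members of such a family share one Stein length $T^*$. Let $G_0=G_{\theta_0}$.

**Theorem 2 (Minimal Number of Periods).**

*(i) Suppose $T\ge T^*$. There is a compact box $K_0\subset(0,\infty)^J\times\mathbb R^J$, not depending on $\theta_0$, such that $\theta_0$ is generically point identified whenever $K\supseteq K_0$. It is also point identified when the data come from the standard mixed logit. If $G_0$ has a one-node identity of length at most $T$, both conclusions hold for every $K$.*

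*(ii) Suppose $T<T^*$ and $w\ne0$ on $K$. For an open dense set of structures, $\mathcal G_0$ contains a neighborhood of $G_0$.*

Thus, for interior $\theta_0$ and a sufficiently large box of positive characteristics, generic point identification holds if and only if $T\ge T^*$. Part (ii) accounts for the whole distribution of choice sequences, so no other restriction can lower the threshold. A normal coefficient needs exactly three periods. A logistic coefficient, despite its similar shape, is generically unidentified at every panel length.

The condition $w\neq0$ plays the role of bounded support in Chamberlain (2010). At $w=0$ we have $\partial_{w_j}^k\Psi_x=\mathbb E[\beta^k]\,\partial_{v_j}^k\Psi_x$ for every distribution. This is the known source of identification described in the introduction.

The positive result extends to the specification most common in applications.

**Corollary 1 (Independent Coefficients).** *Let $\beta$ have $D$ independent components, each from a family as above, and let $T$ be at least the largest of their Stein lengths. If $K$ contains a sufficiently large compact box of menus with positive characteristics, all $2D$ parameters are generically point identified.*

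For example, four periods suffice for any number of independent normal, lognormal, uniform and triangular coefficients.

## 4 Mixed Logit with Additive Fixed Effects

One might attribute the failure of identification to the flexibility of (1). To examine this, consider *logit structures*. In these, $u=\delta+A_j+\epsilon_{jt}$, and the errors are i.i.d. type I extreme value and independent of $(X,A)$. The distribution $Q_x$ of $A\in\mathbb R^J$ given $X=x$ is smooth in $x$ in total variation norm. We keep $D=1$ and the families of Theorem 2.

**Theorem 3 (Local Covariate Variation).**

*(i) If $G_0$ is holonomic, there is a finite $T$ such that, for every $K$, $\theta_0$ is point identified for generic logit structures.*

*(ii) Suppose that $G_0$ is not holonomic. Fix any $T$ and any menu $\bar z=(\bar w,\bar v)$ such that the entries of $\bar w$ are not all equal. The following holds whenever $K$ lies in a sufficiently small neighborhood of $\bar z$. If the data come from a logit structure in which every $Q_x$ dominates a fixed positive multiple of Lebesgue measure on the unit ball, then every $G$ near $G_0$ reproduces the data with some logit structure.*

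The domination condition holds, for example, when $A$ given $X$ is normal with a smooth mean and a fixed nonsingular variance. Additivity, serial independence and a known error distribution therefore do not enlarge the class of families that can be identified from arbitrarily small variation.

## 5 Conclusion

Random coefficients and infinite-dimensional fixed effects can be separated in short panels. For one coefficient, the number of periods required is the Stein length of its distribution, which is three or four for the usual specifications. Estimation, and an exact threshold for general dependent vectors of coefficients, remain open.

## Appendix A. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $\tilde\psi$ be the competing demand. It is required to match $P_t$ only almost everywhere, so we use monotonicity to reach the given $x$.

Let $d$ have entry $1$ in position $j$ and $-1$ elsewhere. Replace each $v_t$ by $v_t-\eta\operatorname{sgn}(c_t)d$. By Assumption 1, there is a history $x'$, within $\eta^2$ of the result in every coordinate, at which the competing model matches all $P_t$.

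On the event $\eta(1+\|\beta\|_1)\le1$, moving from $x$ to $x'$ weakly lowers index $j$ and weakly raises the others in each period with $c_t>0$. It does the reverse in each period with $c_t<0$. Hence

$$
\sum_tc_tP_{jt}(x')\le\int\tilde\psi_{j,x'}\,d\Big(\sum_tc_tG^{z_t}\Big)+\|c\|_1\,G\{1+\|\beta\|_1>1/\eta\}.
$$

The integral is at most the total variation norm. Let $\eta\to0$, using the continuity of the true $P_t$, and repeat with $-c$. ∎

**Proof of Theorem 1.** Suppose that $\mathcal N(\mu,\Sigma)$ reproduces the data. Fix $j$ and an interior $z=(w,v)$. We show that

$$
k'\big[H_j(z)(\Sigma-\Sigma_0)\ell+g_j(z)(\mu-\mu_0)'\ell\big]=0\tag{5}
$$

whenever $k=\Sigma\ell\ne0$, and for all $k,\ell\in\mathbb R^D$ if $\Sigma=0$.

Let $k=\Sigma\ell\neq0$. Give the first three periods the menus

$$
(w,\ v+\eta wk),\qquad(w,\ v-\eta wk),\qquad\big(w+\tfrac{\eta^2}2wk\ell',\ v-\tfrac{\eta^2}2wk\ell'\mu\big),
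$$

and give any other period the menu $z$.

Under $\mathcal N(\mu,\Sigma)$, put $\tau^2=1/(\ell'\Sigma\ell)$ and $\xi=\tau^2\ell'(\beta-\mu)$. Then $\xi\sim\mathcal N(0,\tau^2)$ is independent of $\beta-k\xi$. The three menus act by replacing $\xi$ with $\xi+\eta$, $\xi-\eta$ and $(1+\eta^2/(2\tau^2))\xi$. The last has variance $\tau^2+\eta^2+O(\eta^4)$. Let $n$ be the density of $\xi$. The sum of the first two densities, and twice the third, both equal $2n+\eta^2n''+O(\eta^4)$ in $L^1$. Proposition 1 gives

$$
P_{j1}+P_{j2}-2P_{j3}=O(\eta^4).
$$

In the true model, let $h(\beta)=\psi_{j,(z,\dots,z)}(w\beta+v)$, so that $\mathbb E\nabla h=g_j$ and $\mathbb E\nabla^2h=H_j$. By Assumption 5 and Taylor's theorem,

$$
\eta^{-2}(P_{j1}+P_{j2}-2P_{j3})\to k'H_jk-\mathbb E\big[\ell'(\beta-\mu)\,k'\nabla h(\beta)\big].
$$

By Gaussian integration by parts, the last expectation is $k'H_j\Sigma_0\ell+k'g_j(\mu_0-\mu)'\ell$. This proves (5).

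If $\Sigma=0$, take any $k,\ell$ and replace the first two menus by $z$. Proposition 1 gives $P_{j1}=P_{j3}$. The same expectation therefore vanishes, which is again (5).

For $k\ne0$, Assumption 6 applied to (5) yields $(\mu-\mu_0)'\ell=0$ and $kr'+rk'=0$, where $r=(\Sigma-\Sigma_0)\ell$. Thus $r=0$. The vectors $\ell$ covered by (5) span $\mathbb R^D$, so $(\mu,\Sigma)=(\mu_0,\Sigma_0)$.

It remains to verify Assumption 6. The function $\pi$ is bounded and holomorphic on the tube $\max_j|\operatorname{Im}\delta_j|<1$. In the standard mixed logit, $a'g_1+\operatorname{tr}(CH_1)$ is therefore real analytic in $v$. If it vanishes on an open set of menus, it vanishes for all $v$, for each $w$ in an open set. Let $v_3,\dots,v_J\to-\infty$, and let $d$ be the difference of the first two rows of $w$. We obtain

$$
(a'd)f+(d'Cd)f'=0,
$$

where $f$ is a smooth probability density in $v_1-v_2$. Integration gives $a'd=0$, and then $d'Cd=0$. Since $d$ ranges over an open set, $a=0$ and $C=0$.

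Assumption 6 says that some determinant, formed from finitely many pairs $(j,z)$, is nonzero. This is an open condition. Along the mixture of any structure with the standard mixed logit, one such determinant is a nonzero polynomial in the mixing weight. The condition is therefore dense. ∎

## Appendix B. Lower Bounds on Stein Lengths

Let $\mathcal M(\omega)=\sum_n\mathbb E[\beta^n]\omega^n/n!$. Applying (3) to polynomials gives the formal power series equation

$$
\sum_{a,r}E_{a,r}(\omega)\,\omega^r\mathcal M^{(r)}(a\omega)=0,\qquad E_{a,r}(\omega)=\sum_{m:\,a_m=a}\sum_sc_{mrs}\omega^se^{b_m\omega}.\tag{6}
$$

The functions $E_{a,r}$ are not all zero.

*Nondegenerate distributions.* Consider an identity with two nodes of order zero. Taking $h=1$ shows that its coefficients are opposite. Then $a_1\beta+b_1$ and $a_2\beta+b_2$ have the same mean and variance, so the nodes coincide, a contradiction.

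For one node of order at most one, $h=1$ removes the term of order zero. The choices $h=\xi$ and $h=\xi^2$ then give $\mathbb E(c_{110}\beta+c_{101})^2=0$, so all coefficients vanish. Hence $T^*\ge3$.

*Lognormal.* Node $m$ contributes $\int hf_m$ to (3), where $f_m$ is smooth, zero to the left of $b_m$, and analytic to its right. Since $\sum_mf_m=0$, analytic continuation shows that the nontrivial nodes with the smallest $b_m$ form an identity on their own. After translating $h$, we may take all $b_m=0$.

Put $h=\xi^n$, divide by $\mathbb E\beta^n$, and write $(n)_k=n(n-1)\cdots(n-k+1)$. This gives

$$
\sum_{m,r,s}c'_{mrs}(n)_{r+s}\big(a_me^{-\sigma^2s}\big)^n=0\quad\text{for all }n,
$$

where $c'_{mrs}$ is a nonzero multiple of $c_{mrs}$. The sequences $(n)_k\rho^n$ are linearly independent across pairs $(k,\rho)$. Two distinct nonzero terms must therefore share both $r+s$ and $a_me^{-\sigma^2s}$. They belong to different nodes and have different $s$, so $r+s\ge1$. Every identity thus has two nodes of order at least one.

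*Logistic and Gumbel.* Here $\mathcal M$ is $\Gamma(1+\omega)\Gamma(1-\omega)$ or $\Gamma(1-\omega)$, so (6) holds between meromorphic functions. On the positive axis, $\mathcal M$ has simple poles exactly at the integers.

Take the largest $a$, and then the largest $r$, with $E_{a,r}\ne0$. This real exponential polynomial has finitely many real zeros. For a large prime $n$, we have $E_{a,r}(n/a)\neq0$, and $a'n/a$ is not an integer for any smaller $a'$ in (6). The left side of (6) then has a pole of order $r+1$ at $n/a$, a contradiction. ∎

## Appendix C. Proof of Theorem 2(i)

Identify $(a,b)$ with the map $\xi\mapsto a\xi+b$. For an increasing affine map $\gamma$, define $(\Lambda\gamma)[\varphi]=\Lambda[g\mapsto\varphi(g\circ\gamma)]$. The map $g\mapsto g\circ\gamma$ is linear and invertible, so it preserves the number of nodes and their orders. Moreover, $\Lambda\gamma$ is an identity for $\beta$ exactly when $\Lambda$ is an identity for $\gamma(\beta)$.

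**Lemma 1 (Separation).** *Let $T\ge T^*$. Each $\theta_1\in\Theta\setminus\{\theta_0\}$ has a neighborhood on which $G_\theta$ has an identity $\Lambda_\theta$ of length at most $T$, with nodes and coefficients smooth in $\theta$, such that $\Lambda_{\theta_1}$ is not an identity for $G_0$. The nodes of $\Lambda_{\theta_1}$ lie in a compact subset of $(0,\infty)\times\mathbb R$ that does not depend on $(\theta_0,\theta_1)$. If $G_0$ has a one-node identity of length at most $T$, then $\Lambda_\theta$ can be chosen with one node.*

*Proof.* For the lognormal family use (4). With $h=\xi$ and $h=\xi^2$, it determines the first two moments and hence $\theta$.

For a location–scale family, fix an identity $\Lambda$ for $\nu$ of length at most $T$, with one node if possible. Let $s_0$ be the smallest order of vanishing at zero among the $E_{a,r}$, and let $e_{a,r}$ be the coefficient of $\omega^{s_0}$ in $E_{a,r}$. The operator in (6) maps $\omega^n$ to $\chi(n)\omega^{n+s_0}$ plus higher powers, where

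$$
\chi(n)=\sum_{a,r}e_{a,r}(n)_ra^{n-r}.
$$

The nonzero term with the largest $a$, and then the largest $r$, dominates as $n\to\infty$. So there is $d$ with $\chi(n)\neq0$ for all $n\ge d$. A nonzero formal solution of (6) must begin at a power below $d$. The solution space therefore has dimension at most $d$.

Regard $\theta$ as the map $\xi\mapsto\mu+\sigma\xi$, and put $\gamma=\theta_1^{-1}\theta_0$, which is not the identity map. We claim that the moment series of $\nu,\gamma\nu,\dots,\gamma^d\nu$ are linearly independent.

- If $\gamma$ is translation by $b\ne0$, the series are $e^{nb\omega}\mathcal M(\omega)$, and the claim is immediate.
- Otherwise $\gamma$ has slope $a\neq1$ and a fixed point $\xi_0$. The series are $e^{\xi_0\omega}\mathcal M_0(a^n\omega)$, where $\mathcal M_0$ is the series of $\nu-\xi_0$. All even coefficients of $\mathcal M_0$ are positive. A linear relation with coefficients $c_n$ gives $\sum_nc_na^{nk}=0$ for all even $k$, so $c=0$.

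Hence, for some $n<d$, $\Lambda$ is an identity for $\gamma^n\nu$ but not for $\gamma^{n+1}\nu$. Set $\Lambda_\theta=\Lambda(\gamma^n\theta^{-1})$. It is an identity for $\theta\nu$, and $\Lambda_{\theta_1}$ is not an identity for $\theta_0\nu$. The statement about nodes follows from $n<d$ and the compactness of $\Theta$. ∎

**Lemma 2.** *Suppose that $\Lambda$ is not an identity for $G_0$ and that $w_1\neq w_2$. Let $f$ be $\pi_1$ or $\pi_1(\cdot+e_1)-\pi_1$, where $e_j$ denotes a unit vector. Then*

$$
\rho(v)=\Lambda\big[\mathbb E_{G_0}f(v+w(a\beta+b))\big]
$$

*does not vanish identically on any open set.*

*Proof.* As in Appendix A, $\rho$ is real analytic, so otherwise it vanishes everywhere. Let $v_3,\dots,v_J\to-\infty$, differentiate in $v_1$, and take the Fourier transform in $v_1$. We find that

$$
\Lambda\big[\mathbb E_{G_0}e^{i\omega(w_1-w_2)(a\beta+b)}\big]
$$

vanishes after multiplication by the logistic characteristic function and, for the second choice of $f$, by $e^{i\omega}-1$. These multipliers are nonzero outside a discrete set. By continuity, $\Lambda$ is an identity for $G_0$, a contradiction. ∎

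### Main Proof of Theorem 2(i)

*Step 1: the covariate set.* Let $w=(2,1,\dots,1)'$. Choose $K_0$ to contain in its interior all menus $(aw,bw)$ with $(a,b)$ in the compact set of Lemma 1. Then every $\Lambda_{\theta_1}$ fits at $(w,0)$.

An identity with a single node $(a,b)$ fits at $(\tilde w/a,\tilde v-b\tilde w/a)$ for any interior menu $(\tilde w,\tilde v)$ of any $K$. In either case, $\Lambda_{\theta_1}$ fits on an open set of menus with $w_1\ne w_2$.

For the standard mixed logit, Lemma 2 with $f=\pi_1$ and Proposition 3 now exclude every $\theta_1\neq\theta_0$.

*Step 2: density.* Take any structure and any $\lambda\in(0,1)$. Let $v_{11}$ be the value of $V$ for product 1 in period 1. Put $p_c(x)=c_0+c_1v_{11}+c_2v_{11}^2$, with $c$ in a ball of $\mathbb R^3$ on which $0<p_c<1$ throughout $K^T$.

With probability $\lambda$, replace the consumer by a logit consumer who has $A=e_1$ with probability $p_c(x)$ and $A=0$ otherwise. In the resulting structure,

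$$
R(\Lambda_\theta,z)=R_0(\theta,z)+\lambda\,p_c\big(x(\Lambda_\theta,z)\big)\,\rho_\theta(v).\tag{7}
$$

Here $R_0$ is smooth in $\theta$ and does not depend on $c$, and $\rho_\theta$ is the function of Lemma 2 for the second choice of $f$.

Fix $\theta_1\ne\theta_0$. By Lemma 2, there are three menus $(w,v^i)$, with distinct values of $v_1^i$, at which $\Lambda_\theta$ fits and $\rho_\theta(v^i)\neq0$ for all $\theta$ near $\theta_1$. The three associated histories have distinct values of $v_{11}$.

If such a $G_\theta$ belongs to $\mathcal G_0$, then (7) vanishes at all three menus. This Vandermonde system determines $c\in\mathbb R^3$ as a smooth function of $\theta\in\mathbb R^2$. Thus $c$ lies in a Lebesgue null set.

Countably many such neighborhoods cover $\Theta\setminus\{\theta_0\}$. For almost every $c$, Proposition 3 therefore excludes all $\theta\neq\theta_0$. Letting $\lambda\to0$ proves density.

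*Step 3: genericity.* Let $U_n$ be the set of structures with the following property: each $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge1/n$ has $R(\Lambda_\theta,z)\neq0$ for some family from Lemma 1 and some $z$ at which it fits. Since $R$ is jointly continuous in $\theta$ and the structure, compactness shows that $U_n$ is open. Point identification holds on $\bigcap_nU_n$, which is dense by Step 2. ∎

**Proof of Corollary 1.** To treat component $l$, set every other column of the characteristics matrix equal to the vector of ones $\mathbf 1$ in all periods. Let $w$ denote column $l$. By independence, Proposition 3 holds with

$$
h(\xi)=\mathbb E_G\,\tilde\psi_{1,x}\Big(v+\xi w+\mathbf 1\sum_{l'\ne l}\beta_{l'}\Big).
$$

Adding a common number to all indices leaves $\pi$ unchanged, so $\rho_\theta$ in (7) is the same as before. Take a box whose interior contains the required menus for all $l$. The exceptional values of $c$ form a union of $D$ null sets, and Step 3 applies to each component. ∎

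## Appendix D. Proof of Theorem 2(ii)

We construct a competing structure for each $G$ near $G_0$. The difficulty is to keep the adjustment small uniformly over histories, including those in which menus nearly coincide.

We use Kergin's (1980) interpolation in the form given by Micchelli (1980). For $z_0,\dots,z_n$ in a convex set and a function $f$ of class $C^n$, the polynomial

$$
If(z)=\sum_{k=0}^n\int_{\Delta_k}D^kf\Big(\sum_{i=0}^k\lambda_iz_i\Big)[z-z_0,\dots,z-z_{k-1}]\,d\lambda\tag{8}
$$

agrees with $f$ at every $z_i$. Here $\Delta_k$ is the standard simplex, with mass $1/k!$. When all $z_i$ coincide, (8) is the Taylor polynomial.

Call a function *admissible* if it is a linear combination of functions $z\mapsto\mathbb E_Gf(w\beta+v)$, where $f$ has bounded derivatives of every order and $G$ has all moments. Let $\mathcal P_n$ be the span of the polynomials

$$
z\mapsto(\zeta'(w\xi+v))^k,\qquad\zeta\in\mathbb R^J,\ \xi\in\mathbb R,\ k\le n.
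$$

By (8), the interpolant of $z\mapsto f(w\xi+v)$ is a polynomial of degree at most $n$ in $w\xi+v$. Hence $I$ maps admissible functions into $\mathcal P_n$. This space does not depend on $G$.

For $j<J$ and $\tau\in\mathbb R^J$, with $\Phi$ the standard normal distribution function, define

$$
f_{j\tau}(\delta)=\Phi(\delta_j-\tau_j)\prod_{k\ne j}\Phi(\tau_k-\delta_k),\qquad F^G_{j\tau}(z)=\mathbb E_Gf_{j\tau}(w\beta+v).
$$

**Lemma 3 (Uniform Interpolation).** *Under the conditions of Theorem 2(ii), there are a finite set $\mathcal T\subset\mathbb R^J$, a constant $C$ and a neighborhood of $G_0$ with the following property. Let $G$ lie in the neighborhood, let $j<J$, and let $e_x(z)$ be smooth in $(x,z)$ and admissible in $z$. Then there are smooth functions $\alpha_\tau$ on $K^T$ such that*

$$
\sum_{\tau\in\mathcal T}\alpha_\tau(x)F_{j\tau}^G(z_t)=e_x(z_t)\quad(t=1,\dots,T),\qquad|\alpha_\tau(x)|\le C\|e_x\|_{C^{T-1}(K)}.
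$$

*Proof.* Fix $j$ and a history $\bar x$, whose distinct menus $\bar z_m$ have multiplicities $n_m$. Group the periods by their menus in $\bar x$. For any history $x$, let $I_xf$ list the interpolants (8) of $f$ at the menus that $x$ assigns to each group. Then $I_x$ maps admissible functions into $\mathcal P=\bigoplus_m\mathcal P_{n_m-1}$.

We claim that the vectors $I_{\bar x}F^{G_0}_{j\tau}$, $\tau\in\mathbb R^J$, span $\mathcal P$. Otherwise a nonzero linear functional on $\mathcal P$ annihilates them. It has the form $L=\sum_mL_m$, where $L_m$ is a differential operator of order at most $n_m-1$ evaluated at $\bar z_m$. Thus $L[F^{G_0}_{j\tau}]=0$ for all $\tau$.

Apply $\partial_{\tau_1}\cdots\partial_{\tau_J}$ and take the Fourier transform in $\tau$. The Gaussian factor never vanishes, so

$$
L\big[\mathbb E_{G_0}e^{i\zeta'(w\beta+v)}\big]=0\quad\text{for all }\zeta\in\mathbb R^J.\tag{9}
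$$

Since $K$ is compact and convex and $w\neq0$ on $K$, there is a nonempty open set of $\zeta$ with $\zeta'w>0$ on $K$. Since $L$ is nonzero on $\mathcal P$, some $L_m[(\zeta'(w\xi+v))^k]$ is a nonzero polynomial in $\zeta$. Choose $\zeta$ in the open set so that this polynomial does not vanish and the points $(\zeta'\bar w_m,\zeta'\bar v_m)$ are distinct. Then

$$
\Lambda[\varphi]=L[\varphi(\zeta'w,\zeta'v)]
$$

is a nonzero functional as in Definition 1, of length at most $\sum_mn_m=T$. By (9), applied to the multiples of $\zeta$, it is an identity for $G_0$. This contradicts $T<T^*$ and proves the claim.

Select values of $\tau$ that give a basis of $\mathcal P$. The vectors $I_xF_{j\tau}^G$ are continuous in $(x,G)$ and smooth in $x$. Near $(\bar x,G_0)$ they remain a basis, with a uniformly bounded coordinate map. The coordinates of $I_xe_x$ in this basis are smooth and obey the stated bound. They solve the stated equations because (8) interpolates.

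Finally, cover $K^T$ by finitely many such neighborhoods, and combine the local solutions with a smooth partition of unity. Let $\mathcal T$ collect the values of $\tau$ used, over all neighborhoods and all $j$. ∎

### Main Proof of Theorem 2(ii)

*Step 1: a reference structure.* For $j<J$ and $\tau\in\mathcal T$, we define two consumer types $(j,\tau,\iota)$, with $\iota\in\{0,1\}$. In each period the consumer draws $\eta\sim\mathcal N(\tau,I_J)$ independently and has utilities

$$
u_j=2\iota\,\mathbb 1\{\delta_j\ge\eta_j\},\qquad u_J=1+2\,\mathbb 1\{\delta_J\ge\eta_J\},\qquad u_k=(3+k)\,\mathbb 1\{\delta_k\ge\eta_k\}\quad(k\ne j,J).
$$

These utilities are monotone and have a unique maximum, and the resulting demands satisfy Assumption 5. The two types choose differently only when $\delta_j\ge\eta_j$ and $\delta_k<\eta_k$ for all $k\ne j$. In that event, type $\iota=1$ chooses $j$ and type $\iota=0$ chooses $J$. Their demands therefore differ by $f_{j\tau}$ in coordinate $j$, by $-f_{j\tau}$ in coordinate $J$, and by zero elsewhere.

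We add a *random type* who ignores the index. This consumer's errors select a choice sequence drawn from the uniform distribution $q$ on $\{1,\dots,J\}^T$. Replacing $q$ by any distribution with uniform one-period marginals preserves Assumption 3 and leaves demand unchanged.

Let $S^*$ give weight $1/2$ to the random type and split the rest equally among the other types. For any structure $S$ and $\lambda\in(0,1)$, put $S^\lambda=(1-\lambda)S+\lambda S^*$. These mixtures are dense. It suffices to prove the conclusion for all true structures $S'$ in a neighborhood of each $S^\lambda$.

*Step 2: matching each period.* Let $\psi'$ and $\psi^\lambda$ be the demands of $S'$ and $S^\lambda$. For each $j<J$, apply Lemma 3 to

$$
e_x(z)=\mathbb E_{G_0}\psi'_{j,x}(w\beta+v)-\mathbb E_G\psi^\lambda_{j,x}(w\beta+v).
$$

The resulting coefficients $\alpha_{j\tau}(x)$ tend to zero uniformly as $(S',G)\to(S^\lambda,G_0)$.

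In $S^\lambda$, move weight $\alpha_{j\tau}(x)$ from type $(j,\tau,0)$ to type $(j,\tau,1)$. All weights stay positive when $(S',G)$ is close enough to $(S^\lambda,G_0)$. The new structure $\tilde S$ satisfies Assumption 5. Together with $G$, it matches $P_{jt}(x)$ for all $t$, $x$ and $j<J$, and hence also for $j=J$.

*Step 3: matching choice sequences.* Let $d_x$ be the distribution of the choice sequence under $(S',G_0)$ minus that under $(\tilde S,G)$, given $X=x$. By Step 2, its one-period marginals are zero.

We check that $d_x$ is uniformly small. Raising $\delta_k$ alone can change a choice only to product $k$, so the probability of a change equals the increase in $\psi_k$. Changing one coordinate at a time shows that, under $S^\lambda$, sequence probabilities are Lipschitz in the index vectors, uniformly in $x$. Replacing $G_0$ by $G$ thus changes them by at most a constant times the first Wasserstein distance. The remaining differences come from $S'-S^\lambda$ and from the $\alpha_{j\tau}$. Therefore $d_x\to0$ uniformly as $(S',G)\to(S^\lambda,G_0)$.

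For $(S',G)$ close enough, $q+2d_x/\lambda$ is a probability distribution with uniform marginals. Assign it to the random type, whose weight is $\lambda/2$. The resulting structure, together with $G$, reproduces the data exactly. ∎

## Appendix E. Proof of Theorem 3

For part (i), the perturbation in Appendix C maps logit structures to logit structures, so that proof applies unchanged.

For part (ii), let $\beta\sim G_0$ and write $\pi^n=\prod_j\pi_j^{n_j}$. For a count vector $n$ with $|n|=T$, let $N_n$ be the number of choice sequences with these counts.

**Lemma 4.** *The functions $A\mapsto\mathbb E[\beta^k\pi^n(\bar w\beta+\bar v+A)]$, for $|n|=T$ and $0\le k<N_n$, are linearly independent on the unit ball.*

*Proof.* By analyticity, a linear relation extends to

$$
\sum_k\mathbb E\big[\beta^kB_k(\bar w\beta+A)\big]=0\quad\text{for all }A\in\mathbb R^J,\tag{10}
$$

where $B_k=\sum_nc_{nk}\pi^n$. Put $\mathcal D=\partial_1\cdots\partial_J$ and $\kappa=\pi_1\cdots\pi_J$. We use the relation

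$$
\partial_j\pi^n=n_j\pi^n-|n|\pi^{n+e_j}.
$$

Differentiating $\pi^n$ in each coordinate with $n_j=0$ gives a multiple of a monomial with all exponents positive. By the same relation, every such monomial is obtained from $\kappa$ by a constant-coefficient differential operator. Hence $\mathcal DB_k=p_k(\partial)\kappa$ for some polynomial $p_k$.

These functions are invariant under common shifts of the indices. On the hyperplane $\mathcal H$ orthogonal to $\mathbf 1$, the function $\kappa$ and its derivatives decay exponentially. Its Fourier transform is analytic and positive at zero, so it is nonzero on a dense set. Apply $\mathcal D$ to (10) and transform on $\mathcal H$:

$$
\sum_kp_k(i\zeta)\,\mathbb E\big[\beta^ke^{i\beta\zeta'\bar w}\big]=0\quad\text{for all }\zeta\in\mathcal H.
$$

If some $\mathcal DB_k\neq0$, we can choose $\zeta\in\mathcal H$ with $p_k(i\zeta)\ne0$ and $\zeta'\bar w\neq0$. Along the line through $\zeta$, the display is a nonzero differential equation with polynomial coefficients for the characteristic function. Since $G_0$ is not holonomic, $\mathcal DB_k=0$ for every $k$.

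With $s_j=e^{\delta_j}$, write a nonzero $B_k$ in lowest terms as a homogeneous polynomial of degree $d$ divided by $(\sum_js_j)^d$. If $d\ge1$, each $\partial_j=s_j\,\partial/\partial s_j$ raises the order of the pole along $\sum_js_j=0$ by one, so $\mathcal DB_k\ne0$. Thus every $B_k$ is constant.

For $k\ge1$, $B_k$ has no term $\pi_1^T$, because only one sequence has those counts. Letting $\delta_1\to\infty$ gives $B_k=0$. Then (10) gives $B_0=0$. The monomials of degree $T$ are linearly independent, so all $c_{nk}$ vanish. ∎

### Main Proof of Theorem 3(ii)

For a choice sequence $y$, rescale its probability given $(\beta,A,x)$ as

$$
\tilde p_y=\exp\Big\{-\sum_t(v_{y_tt}-\bar v_{y_t})\Big\}\prod_t\pi_{y_t}(w_t\beta+v_t+A).
$$

If $y$ has counts $n$, then $\tilde p_y=e^{\beta s_y}Z_n(\beta,A,x)$, where $s_y=\sum_tw_{y_tt}$ and $Z_n$ does not otherwise depend on $y$.

List the sequences with counts $n$ as $y^0,\dots,y^{N_n-1}$. Let $m_{nk}$ be $Z_n$ times the divided difference of $s\mapsto e^{\beta s}$ at $s_{y^0},\dots,s_{y^k}$. The Hermite–Genocchi formula gives

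$$
m_{nk}=\beta^k\int_{\Delta_k}\prod_{i=0}^k\tilde p_{y^i}^{\,\lambda_i}\,d\lambda .
$$

Let $\mathbf m(A;x,G)$ be the vector of all $\mathbb E_G\,m_{nk}$. The $\tilde p_y$ are bounded, and $\log\pi_j$ has bounded derivatives of every positive order. So $\mathbf m$ is bounded, smooth in $x$ and continuous in $(x,G)$, uniformly in $A$.

By Newton's interpolation formula, the probabilities of all sequences given $X=x$ are linear functions of $\int\mathbf m(A;x,G)\,Q_x(dA)$, with coefficients that depend only on $x$.

Take a smooth bounded function $\chi$ that is positive on the open unit ball and zero elsewhere, and set

$$
\Omega(x,G)=\int\mathbf m\mathbf m'\chi\,dA .
$$

At $\bar x=(\bar z,\dots,\bar z)$ and $G=G_0$, the entries of $\mathbf m$ are the functions of Lemma 4 divided by $k!$. Hence $\Omega$ has a bounded inverse near $(\bar x,G_0)$. This determines the neighborhood of $\bar z$. Define

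$$
\alpha(x)=\Omega(x,G)^{-1}\int\big[\mathbf m(A;x,G_0)-\mathbf m(A;x,G)\big]\,Q_x(dA),
$$

$$
\tilde Q_x(dA)=Q_x(dA)+\chi(A)\,\mathbf m(A;x,G)'\alpha(x)\,dA .
$$

As $G\to G_0$, $\alpha$ tends to zero uniformly, so $\tilde Q_x\ge0$ for $G$ near $G_0$ by the domination condition. By construction,

$$
\int\mathbf m(A;x,G)\,\tilde Q_x(dA)=\int\mathbf m(A;x,G_0)\,Q_x(dA).
$$

All sequence probabilities are therefore matched. Summing them shows that $\tilde Q_x$ has mass one. It is smooth in $x$, so it defines a logit structure that, together with $G$, reproduces the data. ∎
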